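# Necessary and Sufficient Conditions for Common Trends in Nonlinear Structural VARs

Claude

*Autonomous unpublished manuscript*

## Abstract

Duffy and Mavroeidis (2024) prove a Granger–Johansen representation theorem for nonlinear structural VARs that are additively separable in their lags, satisfy a common row space condition, and obey a bound on a joint spectral radius. We give conditions that are necessary and sufficient for such a representation, in models that need be neither separable nor continuous. The joint spectral radius is replaced by a strictly weaker condition on the model without shocks. The row space condition is replaced by an explicit identity, to which it is equivalent in separable models. We then ask whether this identity is still necessary when the representation is required only in mean, under one fixed distribution of i.i.d. shocks. For continuous models, it is necessary with one or two common trends, but not with three or more. In the latter case we find the sharp power-law threshold for the decay of admissible violations.

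## 1 Introduction

The long-run behaviour of the linear structural VAR (SVAR)

$$\Phi_0z_t=c+\sum_{i=1}^k\Phi_iz_{t-i}+u_t \tag{1.1}$$

is described by the Granger–Johansen representation theorem (GJRT; Engle and Granger, 1987; Johansen, 1991). The theorem writes the $p$ series in $z_t$ as a function of $q$ random walks, plus a stable remainder. It separates permanent from transitory shocks, and so supports long-run identifying restrictions of the kind introduced by Blanchard and Quah (1989). In the linear model, one knows exactly which parameters produce such a decomposition.

Nonlinear versions of the GJRT supply sufficient conditions. One group of papers keeps the cointegrating relations linear and lets the adjustment towards them be nonlinear (Bec and Rahbek, 2004; Saikkonen, 2008; Kristensen and Rahbek, 2010). Nonlinear cointegrating relations were obtained in a two-regime model by Duffy, Mavroeidis and Wycherley (2025), and Duffy and Jiao (2026) develop inference for that model.

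The most general result of this second kind that we know of is Theorem 3.1 of Duffy and Mavroeidis (2024, henceforth DM). It concerns the model

$$f_0(z_t)=c+\sum_{i=1}^kf_i(z_{t-i})+u_t, \tag{1.2}$$

and has three main ingredients: additive separability across lags, a *common row space condition* (CRSC), and a bound on a joint spectral radius (JSR). Separability is central to their argument (DM, Rem. 2.1(ii)). Duffy and Mavroeidis (2026) have since removed it from their identification theory, but not from the GJRT.

This paper studies

$$f_0(z_t)=f(z_{t-1},\ldots,z_{t-k})+u_t, \tag{1.3}$$

assuming only that the reduced form is Lipschitz up to a bounded error. Our main result, Theorem 3.1, characterises the models of this form that have a Granger–Johansen representation. It covers all of DM's models. It also covers non-separable models, models with bounded jumps, and separable models that violate the JSR bound. For the converse, a much weaker property than the representation suffices: an asymptotic bound on the remainder, from one initial state, with no rate of convergence.

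That converse concerns arbitrary sequences of shocks, as does DM's theorem. Our second result fixes the distribution of the shocks and asks only that the remainder be bounded in mean. The generalised CRSC is then necessary if $q\le2$ (Theorem 5.1), but not if $q\ge3$ (Theorem 5.2).

We use several existing ideas. Inferring stability from the model without shocks goes back to Chan and Tong (1985), and Duffy, Mavroeidis and Wycherley (2026) apply this approach to stationary kinked SVARs. Our weakest form of the representation is an asymptotic gain property, as in the theory of input-to-state stability (Sontag and Wang, 1996; Jiang and Wang, 2001). Testing an identity on periodic paths is in the spirit of Livšic (1972). Theorem 5.1 is a nonstationary relative of the principle that tight cocycles are coboundaries (Schmidt, 1977).

Section 2 presents the model and the conditions, and Section 3 states the representation theorem. Section 4 gives its consequences for long-run identification. Section 5 treats the necessity of the CRSC under random shocks, Section 6 gives examples, and Section 7 concludes. Proofs are in the appendices.

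*Notation.* $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. We fix $q\in\{0,\ldots,p\}$, $r=p-q$, and an orthogonal matrix $[\alpha,\alpha_\perp]$ with $\alpha_\perp\in\mathbb R^{p\times q}$. Constants $C<\infty$ and $\rho\in(0,1)$ may change between appearances. They never depend on the state, the date or the realised shocks. For $\kappa\in\{0,1\}$, a Borel map $g$ is *$\kappa$-Lipschitz* if
$$\|g(x)-g(x')\|\le C(\|x-x'\|+\kappa).$$
It is a *$\kappa$-embedding* if also $\|x-x'\|\le C(\|g(x)-g(x')\|+\kappa)$. Thus a $0$-embedding is a bi-Lipschitz map.

## 2 Model

### 2.1 Framework: a non-separable VAR($k$)

Let $f_0$ in (1.3) be a homeomorphism of $\mathbb R^p$. Put $y_t:=f_0(z_t)$ and $x_t:=(y_t,\ldots,y_{t-k+1})$. For $x=(x^1,\ldots,x^k)\in\mathbb R^{kp}$, define
$$F(x):=f\big(f_0^{-1}(x^1),\ldots,f_0^{-1}(x^k)\big),\qquad Tx:=(F(x),x^1,\ldots,x^{k-1}).$$
With $Ju:=(u,0,\ldots,0)$, the model becomes

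$$x_t=Tx_{t-1}+Ju_t. \tag{2.1}$$

A *path* is a solution of (2.1), for some initial state and some shocks. It is *unforced* if the shocks are zero. A *loop* is a finite path with $x_n=x_0$. Every sequence $\{y_t\}$ is a path for suitable shocks, so any state can be reached from any other in $k$ steps.

Write $\iota y:=(y,\ldots,y)$, and set
$$\xi(x):=Tx-x,\qquad \pi(y):=F(\iota y)-y,\qquad W_t:=\alpha_\perp^{\mathsf T}\sum_{s=1}^tu_s.$$
The vector $\xi(x)$ measures disequilibrium, and the zeros of $\pi$ are the steady states. Finally, let

$$\Psi(x):=\alpha_\perp^{\mathsf T}\sum_{j=1}^k\big[x^j-F(x^{j+1},\ldots,x^k,0,\ldots,0)\big],\qquad\psi(y):=\Psi(\iota y). \tag{2.2}$$

Then $\Psi(x)$ is the value of $W_k$ on the $k$-step path from $0$ to $x$. By inspection,

$$\Psi(x+Ju)=\Psi(x)+\alpha_\perp^{\mathsf T}u. \tag{2.3}$$

### 2.2 High-level assumptions

**Assumption LIP($\kappa$).** $f_0$ is a homeomorphism, and $F$ is $\kappa$-Lipschitz.

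Under this assumption, $T$, $\xi$ and $\Psi$ are also $\kappa$-Lipschitz. Taking $\kappa=1$ allows bounded jumps. Our characterisation uses three conditions.

**(C)** $\Psi(Tx)=\Psi(x)$ for all $x$.

**(R)** For all $y,y'\in\mathbb R^p$,
$$\|y-y'\|\le C\big(\|\psi(y)-\psi(y')\|+\|\pi(y)\|+\|\pi(y')\|+\kappa\big).$$

**(S)** There are $N\in\mathbb N$ and $\lambda\in(0,1)$ such that $\|\xi(T^Nx)\|\le\lambda\|\xi(x)\|+C\kappa$ for all $x$.

Condition (R) is a rank condition: an approximate steady state is determined by its trend coordinate $\psi$. Condition (S) asks that disequilibrium shrink in the absence of shocks. The next lemma interprets (C).

**Lemma 2.1.** *The following are equivalent:*

(i) *(C) holds;*

(ii) *$W_n=0$ on every loop, where $n$ is its length;*

(iii) *for some maps $\theta$ and $g$, the model has the error-correction form*
$$\Delta y_t=\alpha\theta(y_{t-1},\ldots,y_{t-k})+\Delta g(y_{t-1},\ldots,y_{t-k+1})+u_t.$$

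*They imply that $\alpha_\perp^{\mathsf T}\pi\equiv0$, that $\Psi(0)=0$, and that every path satisfies*

$$\Psi(x_t)=\Psi(x_0)+W_t. \tag{2.4}$$

*In the separable model (1.2), they are equivalent to $\alpha_\perp^{\mathsf T}\pi\equiv0$.*

*Remark 2.1.* The condition $\alpha_\perp^{\mathsf T}\pi\equiv0$ is DM's condition ($\mathcal M$.ii), which imposes the CRSC and restricts the intercept. Without separability it is weaker than (C). For example, $\Delta y_t=\frac12|\Delta y_{t-1}|+u_t$ has $\pi\equiv0$, but its shocks sum to $-1$ over a loop alternating between $0$ and $1$.

### 2.3 Relationship to the separable VAR

DM's theorem applies to the class $\mathcal M_r$ of their Definition 2.1. The JSR bound in that definition implies the following property, which restricts the dynamics under all sequences of shocks.

**(U)** Any two paths with the same shocks, and with $\Psi(x_0)=\Psi(x_0')$, satisfy $\|x_t-x_t'\|\le C\rho^t\|x_0-x_0'\|$.

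**Proposition 2.1.**

(i) *Every model in $\mathcal M_r$ satisfies LIP(0), (C) and (U).*

(ii) *LIP(0), (C) and (U) imply (R) and (S) with $\kappa=0$. They also imply that $\chi:=(\psi,\alpha^{\mathsf T}\pi)$ is a bi-Lipschitz homeomorphism of $\mathbb R^p$.*

Section 6.2 shows that (U) is strictly stronger than (R) and (S), even among separable, piecewise linear models.

## 3 Granger–Johansen representation theory

A nonlinear GJRT should express the process through a non-degenerate function $\Xi$ of the random walk $W_t$, with a remainder controlled by a stable autoregression. Our main result says exactly when this is possible.

**Theorem 3.1.** *Suppose LIP($\kappa$) holds. Then the following are equivalent.*

(i) *(C), (R) and (S) hold.*

(ii) *There is a $\kappa$-embedding $\Xi:\mathbb R^q\to\mathbb R^p$ such that, on every path,*

$$z_t=f_0^{-1}\Big(\Xi\Big[\Psi(x_0)+\alpha_\perp^{\mathsf T}\sum_{s=1}^tu_s\Big]+e_t\Big),\qquad\|e_t\|\le C(\|\xi_t\|+\kappa), \tag{3.1}$$

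*where $\xi_t:=\xi(x_t)$ follows an exponentially stable VAR*

$$\xi_t=c_t+A_t\xi_{t-1}+B_tu_t, \tag{3.2}$$

*with $\|c_t\|\le C\kappa$, $\|B_t\|\le C$, and $\|A_t\cdots A_{s+1}\|\le C\rho^{t-s}$ for all $t>s\ge0$.*

(iii) *There are an initial state $x_0$ and a $\kappa$-embedding $\Xi$ such that, for every bounded sequence of shocks, the path from $x_0$ satisfies*
$$\limsup_{t\to\infty}\|y_t-\Xi(W_t)\|\le C\Big(\kappa+\limsup_{t\to\infty}\|u_t\|\Big).$$

*Remark 3.1.* (i). As in DM, the coefficients in (3.2) depend on the path. Solving (3.2) gives

$$\|e_t\|+\|\xi_t\|\le C\Big(\kappa+\rho^t\|\xi_0\|+\sum_{s=1}^t\rho^{t-s}\|u_s\|\Big). \tag{3.3}$$

If the shocks have uniformly bounded moments of some order above two, then $\max_{t\le n}\|e_t\|=o_p(n^{1/2})$.

(ii). By Proposition 2.1, the theorem applies throughout $\mathcal M_r$. Whenever LIP(0), (C) and (U) hold, we have $\Xi(w)=\chi^{-1}(w,0)$, and (3.1) takes DM's form
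$$\chi(y_t)=(\Psi(x_0)+W_t,\,0)+O(\|\xi_t\|).$$
The theorem itself does not require $\chi$ to be invertible.

(iii). The converse concerns representations whose trend is driven by $\alpha_\perp^{\mathsf T}\sum u_s$, which is the form that yields fixed long-run restrictions. Kristensen and Rahbek (2010) allow the trend to accumulate nonlinear functions of stationary variables as well, so their models need not satisfy (C).

## 4 Consequences of the representation theorem

### 4.1 Attractor spaces and long-run identifying restrictions

**Corollary 4.1.** *Suppose LIP(0), (C), (R) and (S) hold, with $\kappa=0$. Then $\{y:\pi(y)=0\}=\Xi(\mathbb R^q)$, and $\psi(\Xi(w))=w$. If $u_1=u$ and all later shocks vanish, then*
$$z_t\to f_0^{-1}\big(\Xi[\Psi(x_0)+\alpha_\perp^{\mathsf T}u]\big).$$
*In every state, therefore, $u$ has no permanent effect if and only if $u\in\operatorname{sp}\alpha$.*

Suppose that $u_t=\Upsilon\varepsilon_t$ for structural shocks $\varepsilon_t$. The $j$th of these is then transitory exactly when $\alpha_\perp^{\mathsf T}$ annihilates the $j$th column of $\Upsilon$. DM's identifying restrictions thus require neither separability nor the JSR bound.

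### 4.2 Generalised impulse responses

DM (Rem. 4.2(ii)) leave open whether $\operatorname{sp}\alpha$ remains transitory when later shocks are averaged over, rather than set to zero. In their class it does, and it does so path by path.

**Corollary 4.2.** *Suppose LIP(0), (C) and (U) hold. Given any path, let $y_t^d$ be the result of replacing $u_1$ by $u_1+d$. If $d\in\operatorname{sp}\alpha$, then $\|y_t^d-y_t\|\le C\rho^t\|d\|$. For general $d$,*
$$\limsup_{t\to\infty}\|y_t^d-y_t\|\ge C^{-1}\|\alpha_\perp^{\mathsf T}d\|.$$

The first bound is uniform in the shocks, so it survives averaging under any distribution. The response of $z_t$ also vanishes if $f_0^{-1}$ is uniformly continuous. The second bound concerns individual paths, and we do not claim it for their average.

## 5 The common row space condition

Theorem 3.1 detects a failure of (C) by repeating a loop indefinitely. Random shocks will not do this. We therefore ask whether (C) is still needed when the shocks have a given distribution.

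**Assumption ERR.** $\{u_t\}$ is i.i.d., with $\mathbb Eu_t=0$ and $\mathbb E\|u_t\|^{2+\delta}<\infty$ for some $\delta\in(0,1]$. It has a Lebesgue density that is bounded away from zero on compact sets.

Let $\mathbb E_x$ denote expectation when $x_0=x$.

**Definition 5.1.** The model has a *representation in mean* if there are a $1$-embedding $\Xi:\mathbb R^q\to\mathbb R^p$, a Borel map $\tau:\mathbb R^{kp}\to\mathbb R^q$ and non-negative numbers $\epsilon_t\to0$ such that

$$\mathbb E_x\|y_t-\Xi(\tau(x)+W_t)\|\le C+\epsilon_t\|x\|\qquad\text{for all }x\text{ and all }t\ge0. \tag{5.1}$$

The representation is *uniform* if (5.1) holds with $\|\xi(x)\|$ in place of $\|x\|$.

The uniform version is the stronger one, since $\|\xi(x)\|\le C(1+\|x\|)$. It is the version delivered by (3.3).

**Theorem 5.1.** *Suppose LIP(1) and ERR hold, $F$ is continuous, and $q\in\{1,2\}$.*

(i) *If the model has a representation in mean, then (C) holds.*

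(ii) *It has a uniform representation in mean if and only if (C), (R) and (S) hold with $\kappa=1$.*

So with one or two trends, any violation of (C) destroys the representation, however small or localised it is. With more trends this is no longer true.

**Theorem 5.2.** *Suppose ERR holds and $q\ge3$. Let $F=F^\circ+G$, where $F^\circ$ satisfies LIP(1), (C), (R) and (S) with $\kappa=1$. Let $\Psi^\circ$ be the map (2.2) for $F^\circ$, and suppose $G$ is bounded and Borel, with*
$$\|\alpha_\perp^{\mathsf T}G(x)\|\le C(1+\|\Psi^\circ(x)\|)^{-\gamma}.$$

(i) *If $\gamma>2$, the model has a uniform representation in mean.*

(ii) *For every $q\ge3$, there is such a model with $\gamma=2$, smooth $F$ and Gaussian shocks that has no representation in mean.*

To illustrate, let $q\ge1$ and consider
$$y_t=\alpha_\perp\alpha_\perp^{\mathsf T}y_{t-1}+y_{t-1}\exp(-\|y_{t-1}\|^2)+u_t.$$
Here $\pi$ multiplies each nonzero vector of $\operatorname{sp}\alpha$, and each nonzero vector of $\operatorname{sp}\alpha_\perp$, by a nonzero scalar. Its image therefore spans $\mathbb R^p$, and (C) fails. The linear part satisfies (C), (R) and (S), with $\Psi^\circ(y)=\alpha_\perp^{\mathsf T}y$. By Theorems 5.1 and 5.2, under ERR this model has a representation in mean if and only if $q\ge3$.

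The reason is recurrence. With $q\le2$, the trend returns infinitely often to the region where (C) fails, and the discrepancies accumulate. With $q\ge3$, it escapes quickly enough for their sum to be finite.

## 6 Application to threshold models

### 6.1 Non-separable and discontinuous adjustment

Let $p=2$, let $m:\mathbb R\to\mathbb R$ be Lipschitz, and put $\eta_t:=y_{2t}-m(y_{1t})$. Consider
$$\Delta y_{1t}=u_{1t},\qquad y_{2t}=m(y_{1,t-1})+\phi(\eta_{t-1},\ldots,\eta_{t-k})+u_{2t},$$
where $\phi$ is $\kappa$-Lipschitz and $|\phi(v)|\le\lambda\max_i|v_i|+C\kappa$ for some $\lambda\in(0,1)$. Then
$$|\eta_t|\le\lambda\max_{1\le i\le k}|\eta_{t-i}|+C(\kappa+\|u_t\|).$$
Hence statement (iii) of Theorem 3.1 holds with $x_0=0$, $\alpha_\perp=(1,0)^{\mathsf T}$ and $\Xi(w)=(w,m(w))$.

This covers $\phi(v)=\lambda\max(v_1,v_2)$, which is not separable. It also covers
$$\phi(v)=v_1\mathbf 1\{|v_1|\le1\}+\lambda v_1\mathbf 1\{|v_1|>1\},$$
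which places a discontinuous band of inaction, as in Balke and Fomby (1997), around a nonlinear cointegrating relation. Neither model belongs to $\mathcal M_r$.

### 6.2 A kinked autoregression outside $\mathcal M_r$

Let $p=q=1$, $\alpha_\perp=1$ and $y^+:=\max(y,0)$. Consider

$$\Delta y_t=a\,\Delta y_{t-1}^+-b\,\Delta y_{t-2}^++u_t,\qquad a=\lambda_1+\lambda_2,\quad b=\lambda_1\lambda_2. \tag{6.1}$$

This model is separable and piecewise linear, so it has the functional form that DM study.

**Proposition 6.1.** *For all $\lambda_1,\lambda_2\in(0,1)$, the model (6.1) satisfies (C), (R) and (S) with $\kappa=0$. If $ab>1$, it violates (U), and so does not belong to $\mathcal M_0$.*

For instance, $\lambda_1=\lambda_2=0.8$ gives $ab=1.024$.

## 7 Conclusion

Among SVARs whose reduced form is Lipschitz up to a bounded error, a Granger–Johansen representation is equivalent to three conditions: an error-correction identity, a rank condition, and stability without shocks. For continuous models with at most two trends, the same conditions characterise the uniform representation in mean. With three or more trends, the identity can be relaxed. We have found the critical power of decay for its violations, but not a full characterisation of the representation in mean in that case.

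## Appendix A. Auxiliary lemmas

**Lemma A.1.** *Suppose LIP($\kappa$) holds.*

(i) *For each $n$ there is a $C_n$ such that any two paths satisfy, for $t\le n$,*
$$\|x_t-x_t'\|\le C_n\Big(\kappa+\|x_0-x_0'\|+\sum_{s=1}^t\|u_s-u_s'\|\Big).$$

(ii) *The shocks on the $k$-step path from $x$ to $T^kx'$ are bounded by $C(\|x-x'\|+\kappa)$.*

(iii) $\|x-\iota x^1\|+\|\pi(x^1)\|\le C(\|\xi(x)\|+\kappa)$.

(iv) *Under (R),* $\|x-x'\|\le C\big(\|\Psi(x)-\Psi(x')\|+\|\xi(x)\|+\|\xi(x')\|+\kappa\big)$.

**Lemma A.2.** *Under LIP($\kappa$) and (S), every path satisfies (3.2), with the bounds stated there.*

The next lemma is an instance of standard facts about recurrent cocycles (Schmidt, 1977). We include a direct proof.

**Lemma A.3.** *Suppose ERR holds and $q\in\{1,2\}$. For $\rho\in(0,1)$, let $Q_t:=\sum_{s=1}^t\rho^{t-s}\|u_s\|$. Then $\liminf_t(\|W_t\|+Q_t)<\infty$ a.s.*

The last lemma uses the Lyapunov function method of Lamperti (1960).

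**Lemma A.4.** *Suppose ERR holds and $q\ge3$. Let $w_t=w_{t-1}+b_t+\alpha_\perp^{\mathsf T}u_t$, where $w_0$ is non-random, $b_t$ is a measurable function of $u_1,\ldots,u_{t-1}$, and $\|b_t\|\le K(1+\|w_{t-1}\|)^{-2}$. Then for each $\gamma>2$,*
$$\mathbb E\sum_{t\ge0}(1+\|w_t\|)^{-\gamma}\le C,$$
*where $C$ depends only on $K$, $\gamma$ and the law of $\alpha_\perp^{\mathsf T}u_t$.*

## Appendix B. Proofs of auxiliary lemmas

*Proof of Lemma 2.1.* If (C) holds, then (2.3) gives (2.4), and hence (ii).

Conversely, suppose (ii) holds and fix $x$. Let $w$ be the value of $W_k$ on the $k$-step path from $Tx$ to $0$. The loop $0\to x\to Tx\to0$, whose middle step is unforced, gives $\Psi(x)+w=0$. The loop $0\to Tx\to0$ gives $\Psi(Tx)+w=0$. Thus (C) holds.

Statement (iii) implies (ii) by summation over a loop. For the reverse direction, define
$$g(x^2,\ldots,x^k):=\alpha_\perp[\alpha_\perp^{\mathsf T}x^1-\Psi(x)],$$
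whose right side does not depend on $x^1$, by (2.3). Then (C) says that
$$F(x)-x^1-g(x^1,\ldots,x^{k-1})+g(x^2,\ldots,x^k)\in\operatorname{sp}\alpha,$$
which is (iii).

The constant path at $y$ is a loop with shock $-\pi(y)$. So (ii) gives $\alpha_\perp^{\mathsf T}\pi\equiv0$, and then $\Psi(0)=-k\alpha_\perp^{\mathsf T}\pi(0)=0$.

Finally, a loop of length $n$ extends to an $n$-periodic sequence $\{y_t\}$. In a separable model, shifting the summation index in each lag gives $\sum_{t=1}^nu_t=-\sum_{t=1}^n\pi(y_t)$. Hence $\alpha_\perp^{\mathsf T}\pi\equiv0$ implies (ii). ∎

*Proof of Lemma A.1.* Part (i) follows from (2.1) by induction.

For (ii), the new values $y_1,\ldots,y_k$ are those of the unforced path from $x'$. Hence $\|x_t-T^tx'\|\le\|x-x'\|$ and $u_t=F(T^{t-1}x')-F(x_{t-1})$.

For (iii), note that $\xi(x)=(F(x)-x^1,x^1-x^2,\ldots,x^{k-1}-x^k)$. This bounds $\|x-\iota x^1\|$. Then use $\pi(x^1)=[F(\iota x^1)-F(x)]+[F(x)-x^1]$.

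For (iv), apply (R) to the first blocks of $x$ and $x'$. Then use (iii), and its consequence $\|\psi(x^1)-\Psi(x)\|\le C(\|\xi(x)\|+\kappa)$. ∎

*Proof of Lemma A.2.* Put $\nu_t:=\|u_t\|+\kappa$. We have $\xi_t=Tx_t-Tx_{t-1}-Ju_t$ and $x_t-x_{t-1}=\xi_{t-1}+Ju_t$. These identities, (S) and Lemma A.1(i) give a $K\ge1$ with
$$\|\xi_t\|\le K(\|\xi_{t-1}\|+\nu_t),\qquad\|\xi_{t+N}\|\le\lambda\|\xi_t\|+K\sum_{s=t+1}^{t+N}\nu_s.$$

Choose $\epsilon\in(0,1)$ such that $\lambda':=\lambda+\epsilon KN(2K)^N<1$. Call date $t$ *quiet* if $\nu_t<\epsilon\|\xi_{t-1}\|$. One quiet date multiplies $\|\xi\|$ by at most $2K$. Hence $N$ consecutive quiet dates multiply it by at most $\lambda'$. If $s+1,\ldots,t$ are all quiet, it follows that $\|\xi_t\|\le C\rho^{t-s}\|\xi_s\|$, with $\rho=(\lambda')^{1/N}$.

At a quiet date, set $A_t:=\xi_t\xi_{t-1}^{\mathsf T}/\|\xi_{t-1}\|^2$, $B_t:=0$ and $c_t:=0$. At any other date, $\|\xi_t\|\le K(1+\epsilon^{-1})\nu_t$. There we set $A_t:=0$ and
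$$(B_t,c_t):=\begin{cases}(\xi_tu_t^{\mathsf T}/\|u_t\|^2,\ 0)&\text{if }\|u_t\|>\kappa,\\(0,\ \xi_t)&\text{otherwise.}\end{cases}$$

Then (3.2) holds, with the required bounds on $B_t$ and $c_t$. The product $A_t\cdots A_{s+1}$ vanishes unless all its dates are quiet. In that case it equals $\xi_t\xi_s^{\mathsf T}/\|\xi_s\|^2$, whose norm is at most $C\rho^{t-s}$. ∎

*Proof of Lemma A.3.* Extend $\{u_t\}$ to a two-sided i.i.d. sequence. Then $\bar Q_t:=\sum_{s\le t}\rho^{t-s}\|u_s\|\ge Q_t$ is finite and stationary.

Fix $K,m\in\mathbb N$. Let $E_t$ be the event that $\bar Q_t\le K$, and that at most $m$ dates $s\ge t$ have both $\bar Q_s\le K$ and $\|W_s-W_t\|\le2$. By stationarity, $\mathbb P(E_t)=\mathbb P(E_0)$.

Tile $\mathbb R^q$ by unit cubes, translated by an independent uniform vector. Each cube contains $W_t$ for at most $m$ dates $t\ge1$ at which $E_t$ occurs, as one sees by considering the earliest such date. If $N_n$ counts the cubes visited by $W_1,\ldots,W_n$, then $n\mathbb P(E_0)\le m\mathbb EN_n$. Counting each cube at its last visit,
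$$\mathbb EN_n=\sum_{j=0}^{n-1}\mathbb P\{U+W_s\notin[0,1)^q\text{ for }1\le s\le j\},$$
where $U$ is uniform on $[0,1)^q$ and independent of the walk.

A mean-zero, finite-variance random walk in one or two dimensions has $\liminf\|W_s\|=0$ a.s. (Chung and Fuchs, 1951). So the summands tend to zero, and $\mathbb P(E_0)=0$ for all $K$ and $m$. Almost surely, therefore, for any integer $K\ge\bar Q_0$ there are infinitely many $s$ with $\bar Q_s\le K$ and $\|W_s\|\le2$. ∎

*Proof of Lemma A.4.* After a linear change of coordinates, which alters only constants, $v_t:=\alpha_\perp^{\mathsf T}u_t$ has identity covariance. Fix $0<a<\min(\delta,\gamma-2)$, so that $a<q-2$. Let $\phi(w):=\min(1,\|w\|^{-a})$.

For $s=\|w\|\ge2$, the value $\phi(w+\zeta)$ differs from its second-order Taylor polynomial at $w$ by at most $C(\|\zeta\|/s)^{2+\delta}$. For $\|\zeta\|\le s/2$, this follows by bounding the third derivatives. Otherwise it follows by bounding each term separately.

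The Laplacian of $\phi$ at $w$ is $-a(q-2-a)s^{-a-2}$. So, uniformly over $\|b\|\le Ks^{-2}$,
$$\mathbb E\phi(w+b+v_t)-\phi(w)=-\tfrac12a(q-2-a)s^{-a-2}+O(s^{-a-3}+s^{-2-\delta}).$$
Hence there are $c>0$ and $\ell\ge2$ such that the conditional drift of $\phi(w_t)$ is at most $-c\|w_{t-1}\|^{-a-2}$ whenever $\|w_{t-1}\|\ge\ell$.

By optional stopping, from a point with $\|w\|\ge2\ell$ the ball $\{\|w\|<\ell\}$ is ever entered with conditional probability at most $2^{-a}$. Each visit to that ball is therefore the last with conditional probability at least
$$\eta:=(1-2^{-a})\,\mathbb P\{\|v_t\|\ge3\ell+K\}>0.$$
The expected number of visits is thus at most $1/\eta$. Summing the drifts, and using $0\le\phi\le1$, gives
$$c\,\mathbb E\sum_t\|w_t\|^{-a-2}\mathbf 1\{\|w_t\|\ge\ell\}\le1+1/\eta.$$
Since $a+2<\gamma$, the result follows. ∎

## Appendix C. Proofs of high-level results

### C.1 The representation theorem

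*Proof of Theorem 3.1.* **(i)⇒(ii).** Lemma A.2 gives (3.2), and hence the bound on $\xi_t$ in (3.3).

For $w\in\mathbb R^q$, consider the unforced path from $J\alpha_\perp w$. Along it, $\Psi=w$. If $\kappa=0$, its increments $\xi_t$ decay geometrically, and we let $\sigma(w)$ be its limit. If $\kappa=1$, then $\limsup\|\xi_t\|\le C_0$ for a constant $C_0$ independent of $w$. We then let $\sigma(w)$ be the first state on the path with $\|\xi\|\le C_0+1$. In both cases $\sigma$ is Borel, and
$$\Psi(\sigma(w))=w,\qquad\|\xi(\sigma(w))\|\le C\kappa.$$

Let $\Xi(w)$ be the first block of $\sigma(w)$. By Lemma A.1(iv), $\Xi$ is $\kappa$-Lipschitz. By Lemma A.1(iii) and the $\kappa$-Lipschitz property of $\Psi$,
$$\|w-w'\|\le C(\|\sigma(w)-\sigma(w')\|+\kappa)\le C(\|\Xi(w)-\Xi(w')\|+\kappa).$$
So $\Xi$ is a $\kappa$-embedding. Finally, apply Lemma A.1(iv) to $x_t$ and $\sigma(\Psi(x_t))$, and use (2.4). This gives (3.1).

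**(ii)⇒(iii).** Use (3.3), and translate the argument of $\Xi$ by $\Psi(x_0)$.

**(iii)⇒(i).** We proceed in four steps.

*Step 1: (C) holds.* Given a loop, steer the model from $x_0$ to its initial state, and then repeat the loop forever. Both $u_t$ and $y_t$ are bounded. By (iii), so is $\Xi(W_t)$, and hence so is $W_t$. The increment of $W$ over the loop must therefore vanish, and Lemma 2.1 gives (C).

After translating the argument of $\Xi$, we may by (2.4) replace $\Xi(W_t)$ in (iii) with $\Xi(\Psi(x_t))$. Define
$$V(x):=\|x-\iota\Xi(\Psi(x))\|.$$
Every path is the tail of a path from $x_0$. Also, $\|\Psi(x_t)-\Psi(x_{t-1})\|\le\|u_t\|$. So there is a $K$ such that every path with bounded shocks, from any initial state, satisfies

$$\limsup_tV(x_t)\le K\Big(\kappa+\limsup_t\|u_t\|\Big). \tag{C.1}$$

In particular, every state on a loop has $V\le K(\kappa+\max_t\|u_t\|)$, with the maximum taken over that loop.

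For the rest of the proof, fix $x$ and put $x^*:=\iota\Xi(\Psi(x))$. By (C), $V(T^tx)=\|T^tx-x^*\|$ for all $t$.

*Step 2: there is an $M$, independent of $x$, such that*

$$V(T^tx)\le M(V(x)+\kappa)\qquad\text{for all }t\ge0. \tag{C.2}$$

Let $\eta>0$. By (C.1), $V(T^nx)\le K\kappa+\eta$ for all large $n$. For such $n$,
$$\|T^nx-x\|\le d:=V(x)+K\kappa+\eta.$$

Follow the unforced path from $T^kx$ to $T^nx$, and return to $T^kx$ in $k$ steps. By Lemma A.1(ii), the shocks on this loop are bounded by $C(d+\kappa)$. Hence $V(T^tx)\le C(d+\kappa)$ for $k\le t\le n$. For $t<k$, Lemma A.1(i) gives
$$V(T^tx)\le\|T^tx-T^{t+n}x\|+V(T^{t+n}x)\le C(d+\kappa).$$
Letting $n\to\infty$ and then $\eta\to0$ proves (C.2).

*Step 3: there is a $C_1$ such that, for each $\epsilon\in(0,1)$, some $N_\epsilon$ independent of $x$ satisfies*

$$V(T^{N_\epsilon}x)\le C_1(\epsilon V(x)+\kappa). \tag{C.3}$$

Cover the closed ball of radius $M$ in $\mathbb R^{kp}$ by $m=m(\epsilon)$ sets of diameter at most $\epsilon$. Now put $d:=V(x)+\kappa$. By (C.2), the $m+1$ points $T^{ik}x$, $0\le i\le m$, lie within $Md$ of $x^*$. So there are $i<j\le m$ with $\|T^{ik}x-T^{jk}x\|\le\epsilon d$.

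Follow the unforced path from $T^{(i+1)k}x$ to $T^{jk}x$, and return in $k$ steps. By Lemma A.1(ii), the shocks on this loop are bounded by $C(\epsilon d+\kappa)$. Thus $V(T^{jk}x)\le C(\epsilon d+\kappa)$, where $C$ does not depend on $\epsilon$. Applying (C.2) at $T^{jk}x$ gives (C.3), with $N_\epsilon=mk$.

*Step 4: (S) and (R) hold.* By (C.2),
$$\|\xi(x)\|\le V(Tx)+V(x)\le C_2(V(x)+\kappa).$$
For a reverse bound, fix $n=N_\epsilon$ with $C_1\epsilon\le\frac12$. By Lemma A.1(i),
$$\|T^nx-x\|\le\sum_{t<n}\|T^t(Tx)-T^tx\|\le C(\|\xi(x)\|+\kappa).$$
Since $V(x)\le\|T^nx-x\|+\frac12V(x)+C_1\kappa$, we obtain $V(x)\le C_3(\|\xi(x)\|+\kappa)$.

The constants $C_1,C_2,C_3$ are now fixed. For any $\epsilon\in(0,1)$,
$$\|\xi(T^{N_\epsilon}x)\|\le C_1C_2C_3\,\epsilon\,\|\xi(x)\|+C\kappa,$$
which is (S) when $\epsilon$ is small. Finally,
$$\|y-y'\|\le V(\iota y)+V(\iota y')+\|\Xi(\psi(y))-\Xi(\psi(y'))\|.$$
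Because $\|\xi(\iota y)\|=\|\pi(y)\|$, this gives (R). ∎

*Proof of Corollary 4.1.* The limit follows from (3.1) and (3.3). If $\pi(y)=0$, then (3.1) on the constant path at $y$ gives $y=\Xi(\psi(y))$. Conversely, the unforced path from $J\alpha_\perp w$ converges to $\iota\Xi(w)$. By continuity, $\pi(\Xi(w))=0$ and $\psi(\Xi(w))=w$. The last claim holds because $f_0^{-1}\circ\Xi$ is injective. ∎

*Proof of Corollary 4.2.* By (2.4), $\Psi(x_t^d)-\Psi(x_t)=\alpha_\perp^{\mathsf T}d$ for $t\ge1$. If this vanishes, apply (U) from date 1. In general, the Lipschitz property of $\Psi$ gives $\|x_t^d-x_t\|\ge C^{-1}\|\alpha_\perp^{\mathsf T}d\|$ for all $t\ge1$. ∎

### C.2 The representation in mean

Both converse results of Section 5 use the following martingale, which exists for every $q$. Let $P$ be the transition operator of $\{x_t\}$.

**Lemma C.1.** *Suppose LIP(1), ERR and (5.1) hold. Then there is a Borel map $H$ with $PH=H$ and $H-\tau$ bounded. From every initial state, $H(x_t)-W_t$ converges a.s.*

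*Proof.* Taking $t=0$ in (5.1) shows that $\|\tau(x)\|\le C(1+\|x\|)$. All expectations below are therefore finite. By the Markov property,
$$\mathbb E_x\|y_{t+s}-\Xi(\tau(x_t)+W_{t+s}-W_t)\|\le C+\epsilon_s\mathbb E_x\|x_t\|.$$
Compare this with (5.1) at date $t+s$, use the embedding property of $\Xi$, and let $s\to\infty$. We obtain

$$\mathbb E_x\|\tau(x_t)-\tau(x)-W_t\|\le C. \tag{C.4}$$

In particular, $\|P^t\tau-\tau\|\le C$ for all $t$.

Let $H_0:=\liminf_tP^t\tau$, coordinate by coordinate. Then $H_0-\tau$ is bounded, and Fatou's lemma gives $PH_0\le H_0$. So $P^tH_0$ decreases, while staying uniformly close to $\tau$. Its limit $H$ satisfies $PH=H$, by dominated convergence.

Thus $H(x_t)-W_t$ is a martingale. It is bounded in $L^1$ by (C.4), and so it converges a.s. ∎

*Proof of Theorem 5.1.* **(i).** Fix an initial state, and take $H$ from Lemma C.1.

*Step 1: $\liminf\|x_t\|<\infty$ a.s.* For $N\ge k$, put $\bar\epsilon_N:=\sum_{i=0}^{k-1}\epsilon_{N-i}$. Apply (5.1) at dates $N-k+1,\ldots,N$. Since $\Xi$ is $1$-Lipschitz, and $\mathbb E_x\|x_N-T^Nx\|\le C_N$ by Lemma A.1(i), we get

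$$\|T^Nx-\iota\Xi(\tau(x))\|\le C_N+\bar\epsilon_N\|x\|\qquad\text{for all }x. \tag{C.5}$$

Fix $N$ with $\bar\epsilon_N\le\frac12$. By Lemma C.1, $Z:=1+\sup_t\|\tau(x_t)-W_t\|$ is finite a.s. By (C.5) and Lemma A.1(i),
$$\|x_{t+N}\|\le\tfrac12\|x_t\|+C\Big(Z+\|W_t\|+\sum_{s=t+1}^{t+N}\|u_s\|\Big).$$
Iterate this inequality, with $\rho=2^{-1/N}$. For some a.s. finite $Z'$,
$$\|x_t\|\le Z'+C\sum_{s=1}^t\rho^{t-s}(\|W_s\|+\|u_s\|)\le Z'+C(\|W_t\|+Q_t).$$
The last step uses $\|W_s\|\le\|W_t\|+\sum_{j=s+1}^t\|u_j\|$. Lemma A.3 now proves the claim.

*Step 2: the martingale increments vanish.* Define a Borel map $D$ on $\mathbb R^{(k+1)p}$ by
$$D(y_t,\ldots,y_{t-k}):=H(x_t)-H(x_{t-1})-\alpha_\perp^{\mathsf T}[y_t-F(x_{t-1})].$$
Its values $D_t$ along the process tend to zero a.s., by Lemma C.1. We claim that $D=0$ Lebesgue-a.e.

If not, then $\|D\|>\eta$ on some bounded set of positive measure, for some $\eta>0$. Given $x_t$, the next $k+1$ values of $y$ have a joint density. By ERR and the local boundedness of $F$, this density is bounded below on that set, uniformly over $\|x_t\|\le K$. So for each $K$ there is a $c_K>0$ with
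$$\mathbb P\{\|D_{t+k+1}\|>\eta\mid u_1,\ldots,u_t\}\ge c_K\qquad\text{on }\{\|x_t\|\le K\}.$$

Let $E_n$ be the event that $\|D_s\|>\eta$ for some $s\ge n$. By Step 1, $\limsup_t\mathbb P(E_n\mid u_1,\ldots,u_t)>0$ a.s. Lévy's zero–one law then gives $\mathbb P(E_n)=1$ for every $n$. This contradicts $D_t\to0$.

*Step 3: (C) holds.* Let $n\ge k+1$, and extend $(y_1,\ldots,y_n)\in\mathbb R^{np}$ periodically. Each window of $k+1$ consecutive terms consists of distinct coordinates. So for almost every choice, $D$ vanishes on all the windows. Summing over one period gives
$$\alpha_\perp^{\mathsf T}\sum_{t=1}^n[y_t-F(x_{t-1})]=0.$$
By the continuity of $F$, this holds for every choice. Shorter loops are covered by repeating them. Lemma 2.1 gives (C).

**(ii).** For sufficiency, take expectations in (3.3).

For necessity, (C) follows from part (i). Under uniformity, (C.5) holds with $\|\xi(x)\|$ in place of $\|x\|$. Using it at $N$ and $N+1$ gives
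$$\|\xi(T^Nx)\|\le C_N+C_{N+1}+(\bar\epsilon_N+\bar\epsilon_{N+1})\|\xi(x)\|,$$
which is (S) for large $N$.

It remains to prove (R). Put $\Gamma:=H-\Psi$. By Step 2 and (2.4), $\Gamma$ takes the same value on two consecutive windows of length $k$, for almost every block of length $k+1$. Sliding the window along a block of length $2k$ shows that $\Gamma(x)=\Gamma(x')$ for almost every $(x,x')$. So $\Gamma$ is constant a.e.

Moreover $\Gamma=P^k\Gamma$, and $x_k$ has a density from every initial state. Hence $\Gamma$ is constant everywhere, and $\tau-\Psi$ is bounded. At $t=0$, the uniform version of (5.1) gives
$$\|y-\Xi(\tau(\iota y))\|\le C(1+\|\pi(y)\|).$$
Apply this at $y$ and at $y'$. Since $\Xi$ is $1$-Lipschitz, (R) follows. ∎

*Proof of Theorem 5.2.* **(i).** A path of $F$ is a path of $F^\circ$ with shocks $u_t+G(x_{t-1})$. Let $\Xi$ be the embedding that Theorem 3.1 provides for $F^\circ$, and put $w_t:=\Psi^\circ(x_t)$. Since $G$ is bounded, (3.3) gives
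$$\mathbb E_x\|y_t-\Xi(w_t)\|\le C(1+\rho^t\|\xi(x)\|).$$
By (2.4), $w_t=w_{t-1}+\alpha_\perp^{\mathsf T}G(x_{t-1})+\alpha_\perp^{\mathsf T}u_t$. Lemma A.4 therefore yields
$$\mathbb E_x\|w_t-w_0-W_t\|\le C\,\mathbb E_x\sum_{s\ge0}(1+\|w_s\|)^{-\gamma}\le C.$$
Together these give the uniform representation, with $\tau=\Psi^\circ$.

**(ii).** Take $p=q$, $k=1$, $\alpha_\perp=I_q$, $F^\circ(y)=y$ and $u_t\sim N(0,I_q)$. Let $G(y):=\omega\,\varphi(y)$, where $\omega$ is a unit vector and $\varphi(y):=(1+\|y\|^2)^{-1}$.

Suppose there is a representation in mean, and start from $y_0=0$. Then $y_t-W_t=\omega\sum_{s<t}\varphi(y_s)$. With $h(y):=\omega^{\mathsf T}(H(y)-y)$, Lemma C.1 shows that $h(y_t)+\sum_{s<t}\varphi(y_s)$ converges a.s. Hence

$$\Phi_n(y):=h(y_{2n})-h(y_n)+\sum_{s=n}^{2n-1}\varphi(y_s)\to0\quad\text{a.s.} \tag{C.6}$$

We first transfer (C.6) to a Gaussian random walk. Lemma A.4 with exponent $3$, and Hölder's inequality, give $\sum_{s<n}\varphi(y_s)=O_p(n^{1/3})$. Put $y_s':=y_n+W_s-W_n$ for $n\le s\le2n$. Then $n^{-1/2}y'_{\lfloor n\cdot\rfloor}$ converges weakly on $[1,2]$ to a standard Brownian motion $X$, which a.s. avoids the origin there. It follows that $\sum_{s=n}^{2n-1}\varphi(y_s')^2=O_p(n^{-1})$.

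The likelihood ratio of the law of $(y_s)_{s=n}^{2n}$ to that of $(y'_s)_{s=n}^{2n}$, evaluated at $y'$, is
$$\exp\Big\{\sum_{s=n}^{2n-1}\big[\varphi(y_s')\,\omega^{\mathsf T}u_{s+1}-\tfrac12\varphi(y_s')^2\big]\Big\}.$$
The martingale in the exponent has conditional variance $O_p(n^{-1})$, so the ratio tends to one in probability. By Scheffé's lemma, the total variation distance between the two laws tends to zero. Thus $\Phi_n(y')\to0$ in probability.

Now construct $y''$ from $y'$ by keeping both endpoints and drawing an independent Gaussian bridge between them. It has the same law as $y'$, so
$$\sum_{s=n}^{2n-1}[\varphi(y_s')-\varphi(y_s'')]=\Phi_n(y')-\Phi_n(y'')\to0\quad\text{in probability.}$$

But the left side converges in law to $\int_1^2\|X\|^{-2}-\int_1^2\|X'\|^{-2}$, where $X'$ has the endpoints of $X$ and an independent bridge. Given the endpoints, the two integrals are i.i.d. They are also non-degenerate, because the bridge has full support and the integral is continuous and non-constant on paths that avoid the origin. Their difference is therefore not a.s. zero, a contradiction. ∎

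## Appendix D. Proofs relating to examples

### D.1 Separable systems

*Proof of Proposition 2.1.* **(i).** We recall what DM's Lemma 2.1 and Definition 2.1 provide, in the coordinates $y=f_0(z)$. Put $g_j:=-\sum_{i>j}f_i\circ f_0^{-1}$, and
$$\boldsymbol z_t:=(y_t,\zeta_{1,t-1},\ldots,\zeta_{k-1,t-1}),\qquad\zeta_{j,t}:=\sum_{i=j}^{k-1}g_i(y_{t-i+j}).$$
For a model in $\mathcal M_r$,
$$\Delta\boldsymbol z_t=\boldsymbol\alpha\,\Theta(\boldsymbol z_{t-1})+Ju_t.$$
The columns of $\boldsymbol\alpha$ are a basis for the kernel of $\boldsymbol z\mapsto\alpha_\perp^{\mathsf T}(y-\zeta_1)$. For any $\boldsymbol z$ and $\boldsymbol z'$, there is a $\boldsymbol\beta$ in a bounded set $\mathcal B$ with $\Theta(\boldsymbol z)-\Theta(\boldsymbol z')=\boldsymbol\beta^{\mathsf T}(\boldsymbol z-\boldsymbol z')$. The set $\{I+\boldsymbol\beta^{\mathsf T}\boldsymbol\alpha:\boldsymbol\beta\in\mathcal B\}$ has JSR below one, so its $t$-fold products have norm at most $C\rho^t$ (Jungers, 2009).

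The maps $f_i\circ f_0^{-1}$ are Lipschitz (DM, Rem. 2.2(i)–(ii)). Hence LIP(0) holds, and $\boldsymbol z_t$ is a Lipschitz function of $x_t$. Condition ($\mathcal M$.ii) and our Lemma 2.1 give (C).

Both $\Psi(x_t)$ and $\alpha_\perp^{\mathsf T}(y_t-\zeta_{1,t-1})$ have increments $\alpha_\perp^{\mathsf T}u_t$ on every path. Since every state is reachable from every other, they differ by a constant. For two paths as in (U), it follows that $\boldsymbol z_t-\boldsymbol z_t'=\boldsymbol\alpha\eta_t$, where
$$\eta_t=(I+\boldsymbol\beta_t^{\mathsf T}\boldsymbol\alpha)\eta_{t-1},\qquad\boldsymbol\beta_t\in\mathcal B.$$
Thus $\|y_t-y_t'\|\le C\rho^t\|x_0-x_0'\|$, which gives (U).

**(ii).** Applying (U) to the unforced paths from $x$ and $Tx$ gives (S).

Next, fix $y,y'$ and put $d:=\|\chi(y)-\chi(y')\|$. Since $\pi$ takes values in $\operatorname{sp}\alpha$, we have $\|\pi(y)-\pi(y')\|\le d$. Consider the path from
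$$x_0:=\iota y'+J\alpha_\perp[\psi(y)-\psi(y')]$$
with constant shocks $-\pi(y)$. It has the same shocks, and the same initial value of $\Psi$, as the constant path at $y$. By (U), for a fixed large $N$,
$$\|x_N-\iota y\|\le\tfrac12\|\iota y'-\iota y\|+d.$$
Comparison with the constant path at $y'$ gives $\|x_N-\iota y'\|\le Cd$, by Lemma A.1(i). Hence $\|y-y'\|\le Cd$.

This proves (R), and shows that $\chi$ is bi-Lipschitz. Its image is therefore closed. The image is also open, by invariance of domain, and so equals $\mathbb R^p$. ∎

### D.2 The kinked autoregression

*Proof of Proposition 6.1.* Equation (6.1) is in error-correction form, so (C) holds, with $\Psi(x)=x^1-a(x^2)^++b(x^3)^+$. The map $\psi(y)=y-(a-b)y^+$ has slopes $1$ and $(1-\lambda_1)(1-\lambda_2)>0$. This gives (R).

For (S), consider an unforced path. Put $w:=\Psi(x_0)$, $y^*:=\psi^{-1}(w)$, $v^*:=(y^*)^+$ and $v_t:=y_t^+$. Then
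$$y_t=w+av_{t-1}-bv_{t-2}.$$
The linear recursion with coefficients $(a,-b)$ is stable, and its impulse responses $h_j=\sum_{i=0}^j\lambda_1^i\lambda_2^{j-i}$ are positive. Let $n\ge1$ be the first date with $v_n=0$, and set $n=\infty$ if there is none. Before date $n$, $v_t$ follows the linear recursion with intercept $w$.

* Suppose $w\le0$, so that $v^*=0$. Before date $n$, $v_t$ lies between zero and the homogeneous solution with the same initial values. Also $v_{n+1}=(w-bv_{n-1})^+=0$, and $v_t=0$ thereafter.

* Suppose $w>0$. The linear continuation from $(v_{n+1},v_n)=(v_{n+1},0)$ is $h_jv_{n+1}+w\sum_{i<j}h_i\ge0$, so it equals $v_{n+1+j}$. Thus $v_t-v^*$ obeys the homogeneous recursion, except possibly at dates $n$ and $n+1$. At those two dates, $|v_t-v^*|\le a|v_{t-1}-v^*|+b|v_{t-2}-v^*|$.

In both cases $|v_t-v^*|\le C\rho^t\|x_0-\iota y^*\|$. Since $y_t-y^*=a(v_{t-1}-v^*)-b(v_{t-2}-v^*)$, the same bound holds for $\|x_t-\iota y^*\|$, and hence for $\|\xi_t\|$. Lemma A.1(iv) gives $\|x_0-\iota y^*\|\le C\|\xi_0\|$. This proves (S).

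Finally, let $ab>1$. Take the 3-periodic path with $(y_{-2},y_{-1},y_0)=(1,1,-1)$, and put $s_t:=\mathbf 1\{y_t>0\}$. Perturb the initial values by
$$(d_{-2},d_{-1},d_0)=\eta\,(1,\ a,\ a^2-b),$$
keeping the shocks fixed. For small $\eta$, this leaves $\Psi(x_0)$ unchanged. As long as the perturbations stay below one in absolute value, they satisfy
$$d_t=as_{t-1}d_{t-1}-bs_{t-2}d_{t-2}.$$
Since $s_{3j}=0$, we have $d_{3j+2}=ad_{3j+1}$ and $d_{3j+1}=-bd_{3j-1}$. So for any given $j$, and all sufficiently small $\eta$,
$$d_{3j-2}=(-ab)^j\eta.$$
As $ab>1$, this contradicts (U). ∎
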